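# Risk-averse Submodular Optimization without an Additive Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to select one independent set of a matroid so as to maximize the Conditional-Value-at-Risk (CVaR) of a random submodular utility. The guarantee of Zhou and Tokekar for this problem loses an additive term that grows as the risk level decreases, and for arbitrary distributions no multiplicative guarantee is possible. We remove the additive term when the items have independent outcomes. For every fixed risk level, our polynomial-time algorithm attains a fraction $1-c/e-\varepsilon$ of the optimal CVaR, where $c$ is the curvature of the utility. This factor is optimal. We also let the items be correlated through an arbitrary common cause that changes their outcome probabilities by a bounded factor. In this model we obtain the same factor with an arbitrarily small additive term, show that removing this term is NP-hard, and approximate all quantiles of the utility with a single set.

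## 1 Introduction

Many planning tasks in robotics, such as placing sensors or assigning vehicles to passengers, ask for a set $\mathcal S$ that maximizes a monotone submodular utility over a matroid $(\mathcal X,\mathcal I)$. When sensors fail or travel times vary, the utility $f(\mathcal S,y)$ also depends on a random variable $y$. A planner who decides only once may care more about the bad outcomes than about the mean. CVaR at level $\alpha$ captures this preference by averaging the worst $\alpha$ fraction of the outcomes. Its optimal value is

$$\mathrm{OPT}=\max_{\mathcal S\in\mathcal I,\ \tau\ge0}H(\mathcal S,\tau),\qquad H(\mathcal S,\tau)=\tau-\tfrac1\alpha\,\mathbb E[(\tau-f(\mathcal S,y))_+].$$

Zhou and Tokekar [1] run the greedy algorithm on a grid of thresholds $\tau\in[0,\Gamma]$ with spacing $\Delta$. Their main theorem states that the best resulting pair satisfies

$$H(\mathcal S^G,\tau^G)\ge\frac{\mathrm{OPT}-\Delta}{1+k_f}-\frac{k_f}{1+k_f}\,\Gamma\Big(\frac1\alpha-1\Big),\tag{1}$$

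where $k_f$ is the curvature of $H$. Since $\mathrm{OPT}\le\Gamma$, the bound is vacuous whenever $\alpha\le k_f/(1+k_f)$. Truncation at $\tau$ can make $k_f=1$ even for an additive utility, and then every $\alpha\le1/2$ is affected. They leave open how to remove this dependence on $\alpha$.

**Related work.** The extended version [2] of that paper retains (1) and adds a sampling error. To our knowledge, it is the best published guarantee for selecting a single set. Maehara [3] ruled out multiplicative approximations for general distributions. Ohsaka and Yoshida [4], Wilder [5], and Soma and Yoshida [6] avoid this obstacle by returning a portfolio of sets or a fractional solution. Wu and Küçükyavuz [7] give an exact method without a polynomial time bound.

For independent items, Asadpour and Nazerzadeh [8] study the expected submodular utility. Li and Deshpande [9] and Li and Yuan [10] optimize nonlinear functions of *sums* of independent variables up to an additive error. We borrow their tools, exponential sums and Poisson approximation. The probability that no item is large, which we also use, appears in approximation schemes for the expected maximum [11].

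For deterministic utilities, Sviridenko, Vondrák and Ward [12] established the optimal factor $1-c/e$ by splitting off a modular part, and we use such a split. Mizrachi et al. [13] handle covering constraints with a small violation, whereas we need one such constraint to hold exactly.

**Contributions.**

- We propose the Sequential Cutting Algorithm (SCA). For independent items it returns a set with CVaR at least $(1-c/e-\varepsilon)\,\mathrm{OPT}$, however small $\mathrm{OPT}$ is compared with $\Gamma$ (Theorem 1).
- For correlation of bounded influence, SCA attains $(1-c/e)\,\mathrm{OPT}-\varepsilon\tau^\star$, where $\tau^\star\le\Gamma$ is the optimal threshold. This follows from an approximate first-order stochastic dominance guarantee (Theorem 2).
- Unlike (1), these results make an assumption on the distribution. We show that each fails if its assumption is dropped (Proposition 1).

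**Organization of rest of the paper.** Section 2 fixes notation. Section 3 presents the model and two case studies. Section 4 gives the algorithm and its guarantees, and Section 5 concludes. The proofs are in the appendix.

## 2 Background and Preliminaries

Let $n=|\mathcal X|\ge2$, $\rho=1-1/e$ and $\rho_c=1-c/e$. We write $g(\mathcal B\mid\mathcal A)=g(\mathcal A\cup\mathcal B)-g(\mathcal A)$, and $w(\mathcal S)=\sum_{s\in\mathcal S}w_s$ for a vector $w$. A set function and its multilinear extension share one symbol. A Poisson process with intensity $\nu$ is a random multiset whose multiplicities are independent Poisson variables with means $\nu(\omega)$.

To *guess* a quantity is to draw it uniformly from a list of polynomial size. A run that meets an infeasible guess or an empty polytope returns $\emptyset$.

### 2.1 Risk measures

Let $Z_{\mathcal S}=f(\mathcal S,y)\ge0$. In our model it takes finitely many values. For $\alpha\in(0,1]$, define

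$$\mathrm{VaR}_\alpha(\mathcal S)=\min\{t:\Pr[Z_{\mathcal S}\le t]\ge\alpha\},\qquad \mathrm{CVaR}_\alpha(\mathcal S)=\max_{\tau\ge0}H(\mathcal S,\tau).$$

The second formula is that of Rockafellar and Uryasev [14], and it is the objective optimized in [1].

**Lemma 1.** *The function $H(\mathcal S,\cdot)$ has slope at most $1$ and is maximized at $\tau=\mathrm{VaR}_\alpha(\mathcal S)$. For this $\tau$, we have $\Pr[Z_{\mathcal S}<\tau]<\alpha$ and $\mathrm{CVaR}_\alpha(\mathcal S)\le\tau$. Moreover, $\mathrm{CVaR}_\alpha(\mathcal S)>0$ if and only if $\Pr[Z_{\mathcal S}=0]<\alpha$.*

## 3 Problem Formulation and Case Studies

### 3.1 Problem Formulation

Each item $s\in\mathcal X$ has a finite set $\Omega_s$ of outcomes. It produces one of them or nothing. Let $\Omega$ be the disjoint union of these sets, and let $Y(\mathcal S)\subseteq\Omega$ be the outcomes produced by $\mathcal S$. The utility is

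$$Z_{\mathcal S}=g(Y(\mathcal S)),$$

where $g:2^\Omega\to\mathbb R_+$ is normalized, monotone and submodular. It has curvature at most $c$, meaning that $g(\omega\mid\Omega\setminus\omega)\ge(1-c)g(\omega)$ for all $\omega$. The value $c=1$ is always valid.

The items may share a random *common cause* $\theta$ with an arbitrary distribution. Given $\theta$, they are independent, and outcome $\omega$ has probability $p_\theta(\omega)$. The cause has **$(m,\lambda)$-bounded influence** if there are known vectors $\pi_1,\dots,\pi_m$ of outcome probabilities such that every $\theta$ has an index $j$ with

$$\pi_j(\omega)\le p_\theta(\omega)\le\lambda\,\pi_j(\omega)\qquad\text{for all }\omega\in\Omega.$$

**Independent items** are the case $m=\lambda=1$. Taking $\lambda=1$ gives any mixture of $m$ product distributions. For $\lambda>1$, neither the dimension of $\theta$ nor the number of its values is restricted.

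**Problem 1.** *Given a value oracle for $g$, an independence oracle for $\mathcal I$, the vectors $\pi_j$ and a sampler for $p_\theta$, maximize $H(\mathcal S,\tau)$ over $\mathcal S\in\mathcal I$ and $\tau\ge0$.*

The input size $N$ includes $n$, $|\Omega|$ and the bit lengths of the numbers involved. We denote an optimal set by $\mathcal S^\star$ and put $\tau^\star=\mathrm{VaR}_\alpha(\mathcal S^\star)$.

### 3.2 Case Studies

Both applications in [1] are simulated there with independent items.

**Resilient Mobility-on-Demand.** An item is a vehicle–demand pair, and its outcome is an arrival efficiency, which we take from a finite list. The function $g$ adds up the best efficiency at each demand. The cause $\theta$ can describe the traffic in the whole network.

**Robust Environment Monitoring.** An item is a sensor whose only outcome is that it works, and $g$ is the covered area. Suppose each sensor works with a probability in $[0.2,1]$ that depends on a weather field $\theta$. Then the influence is $(1,5)$-bounded, whatever the spatial correlations of the field.

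## 4 Algorithm and Analysis

### 4.1 Sequential Cutting Algorithm

Put $\ell(\mathcal A)=(1-c)\sum_{\omega\in\mathcal A}g(\omega)$ and $g_0=g-\ell$. Then $g_0$ is monotone submodular and $\ell\ge(1-c)g$. SCA has an accuracy parameter $\zeta$ and four stages.

*a) Initialization.* Start with the list $\mathcal M=\{\emptyset\}$ and the grid

$$\mathcal T=\{g(\omega)(1-\zeta)^j:\ g(\omega)>0,\ j\in\mathbb Z,\ \tfrac14\le(1-\zeta)^j\le n\}.$$

Every positive value $z$ of a utility $Z_{\mathcal S}$ lies in $[g(\omega),ng(\omega)]$ for some $\omega$. Hence $\mathcal T$ meets $[(1-\zeta)t,t]$ for every $t\in[z/2,z]$.

*b) Cutting.* Guess $q=\lceil1/\zeta\rceil$ scales $\hat t_i\in\mathcal T$, and define

$$u_i=\min(g_0/\hat t_i,1),\quad l_i=\min(\ell/\hat t_i,1),\quad \psi_i=u_i+l_i,\quad \tilde\psi_i=\rho u_i+l_i.$$

Compute an *anchor* $\mathcal P\in\mathcal I$, a set $\mathcal L$ of light items and weights $w$, as in Lemma 2. Let $Q_0$ consist of the points $x$ in the independence polytope of the matroid, contracted by $\mathcal P$ and restricted to $\mathcal L$, that satisfy $\langle w,x\rangle\le W$. Here $W$ is the constant of Lemma 2.

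Repeatedly take a point of nearly maximum entropy in the current polytope and cut it off with a random linear test. Stop at a random round among the first $O(\log n)$, round the current point to a set $\mathcal U$, and add $\mathcal P\cup\mathcal U$ to $\mathcal M$. The tests are specified in the proof of Lemma 5. Repeat this stage polynomially many times.

*c) Large outcomes (independent items only).* For $t\in\mathcal T$, call $\omega$ *large* if $g(\omega)\ge t$. Let $V_t(\mathcal S)$ be the probability that $\mathcal S$ produces no large outcome. Let $Z^t_{\mathcal S}$ be the utility conditioned on that event, under which the items remain independent.

For each $t$, discard the items with $V_t(s)=0$. Then run the routine of Lemma 6 polynomially many times on the conditioned items, with weights $b_s=-\ln V_t(s)$, and add the results to $\mathcal M$.

*d) Find the best pair.* Return the pair $(\mathcal S^C,\tau^C)\in\mathcal M\times(\mathcal T\cup\{0\})$ with the largest estimate $\hat H$.

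*Designing an Oracle.* By Hoeffding's inequality, polynomially many samples give

$$H(\mathcal S,t)-\zeta t/\alpha\le\hat H(\mathcal S,t)\le H(\mathcal S,t)\tag{2}$$

for all these pairs, except with exponentially small probability.

For independent items we need a relative error. Let $h$ be normalized, monotone and submodular, and let $\mathcal S=\{s_1,\dots,s_k\}$. The variable

$$\sum_j\sum_{\omega\in\Omega_{s_j}}p(\omega)\,h\big(\omega\mid Y(\{s_1,\dots,s_{j-1}\})\big)$$

has mean $\mathbb E\,h(Y(\mathcal S))$. Each inner sum lies between $0$ and this mean. So the mean can be estimated to any inverse polynomial relative error.

We apply this to $h=\min(g,t)$ on the conditioned items, and set

$$\hat H(\mathcal S,t)=t-\frac{V_t(\mathcal S)}\alpha(t-\hat h),\qquad (1-\zeta)\,\mathbb E\min(Z^t_{\mathcal S},t)\le\hat h\le\mathbb E\min(Z^t_{\mathcal S},t).\tag{3}$$

The product $V_t(\mathcal S)$ is computed exactly, and $\hat H=t$ if it vanishes. With the exact mean in place of $\hat h$, formula (3) gives $H(\mathcal S,t)$, so (2) still holds.

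### 4.2 Performance Analysis of SCA

**Theorem 1.** *Fix $\alpha\in(0,1]$, $\varepsilon\in(0,1/2)$, $m$ and $\lambda$. For a suitable $\zeta$, SCA runs in time polynomial in $N$, and the following hold with probability at least $1-2^{-n}$.*

*(i) If the common cause has $(m,\lambda)$-bounded influence, then*
$$H(\mathcal S^C,\tau^C)\ge(1-c/e)\,\mathrm{OPT}-\varepsilon\tau^\star.$$

*(ii) If the items are independent, then*
$$H(\mathcal S^C,\tau^C)\ge(1-c/e-\varepsilon)\,\mathrm{OPT}.$$

Both bounds also hold for $\mathrm{CVaR}_\alpha(\mathcal S^C)$. The risk level now affects only the running time, and no bound $\Gamma$ has to be supplied. Note that $c$ is the curvature of the utility before truncation, so it is a different parameter from $k_f$. For additive utilities $c=0$, and (ii) is an approximation scheme.

Part (ii) does not follow by taking $\varepsilon$ small in (i), because $\mathrm{OPT}/\tau^\star$ can be exponentially small. Part (i) comes from a statement about the whole distribution.

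**Theorem 2.** *Fix $\zeta\in(0,1/20)$, $m$ and $\lambda$. Under $(m,\lambda)$-bounded influence, stages a) and b) run in polynomial time. For every $\mathcal O\in\mathcal I$, with probability at least $1-2^{-n-2}$, they list a set $\mathcal S$ such that*
$$\Pr[Z_{\mathcal S}\ge(1-c/e-2\zeta)\,t]\ \ge\ \Pr[Z_{\mathcal O}\ge t]-2\zeta\qquad\text{for all }t\ge0.$$

In particular, $\mathrm{VaR}_{\beta+2\zeta}(\mathcal S)\ge(1-c/e-2\zeta)\mathrm{VaR}_\beta(\mathcal O)$ for all $\beta\in(0,1-2\zeta]$ at once.

The next proposition gives the limits of Theorem 1. Parts (a) and (c) are direct consequences of [12] and [15], and (c) is in the spirit of [3].

**Proposition 1.**

*(a) No constant factor above $1-c/e$ is achievable with polynomially many queries to $g$, even for deterministic items.*

*(b) For fixed $\alpha\in(0,1)$ and $\lambda>1$, deciding whether $\mathrm{OPT}>0$ is NP-hard under $(1,\lambda)$-bounded influence, even if $c=0$ and $\theta$ is a fair coin.*

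*(c) Without a bound on the influence, and for fixed $\alpha<1/e$, it is NP-hard to distinguish $\mathrm{OPT}=\tau^\star=1$ from $\mathrm{OPT}=0$.*

We now state the lemmas behind the theorems. Fix $\eta\in(0,1)$, $\Lambda\ge1$, and a nondecreasing $\phi:\mathbb R\to[0,1]$ such that $\phi$ and $\phi'$ are $\Lambda$-Lipschitz. Put

$$\Phi_i(\mathcal S)=\mathbb E\,\phi(\psi_i(Y(\mathcal S))),\qquad\tilde\Phi_i(\mathcal S)=\mathbb E\,\phi(\tilde\psi_i(Y(\mathcal S))).$$

On multisets, $\ell$ counts multiplicities and $u_i$ ignores them, so $\psi_i$ still has diminishing returns. Constants may depend on $q,\Lambda,\eta,m,\lambda$.

The anchor ensures that each remaining item has a small effect in mean square.

**Lemma 2.** *There is a constant $W\ge1$ such that, for every fixed $\gamma>0$, a polynomial-time routine outputs $\mathcal P\in\mathcal I$, $\mathcal L\subseteq\mathcal X\setminus\mathcal P$ and $w\in(0,\gamma]^{\mathcal L}$ with the following property. For each $\mathcal O\in\mathcal I$, with probability $n^{-O(1)}$:*

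*(a) the variables $d_{i,s}=\sum_{\omega\in\Omega_s}p_\theta(\omega)\,\psi_i(\omega\mid Y(\mathcal P))$ satisfy $\mathbb E\,d_{i,s}^2\le w_s^2$ for all $i$ and all $s\in\mathcal L$;*

*(b) some $\mathcal R\subseteq\mathcal L$ has $\mathbf 1_{\mathcal R}\in Q_0$ and $\tilde\Phi_i(\mathcal P\cup\mathcal R)\ge\tilde\Phi_i(\mathcal O)-\eta$ for all $i$.*

The key step replaces a submodular function by a constant number of affine functions. They bound it from above everywhere, and their minimum is tight up to the factor $\rho$ on most Poisson samples.

**Lemma 3.** *For each integer $r\ge1$ and each $\xi\in(0,1)$, there is $M=M(r,\xi)$ with the following property. Let $u:2^\Omega\to[0,1]$ be monotone submodular, let $\nu\in[0,1]^\Omega$, and let $D=\sum_\omega\nu(\omega)u(\omega\mid\emptyset)$. One can efficiently sample a function $K(\mathcal A)=K(\emptyset)+\sum_{\omega\in\mathcal A}v(\omega)$ on multisets such that $K\ge u$ and $0\le v(\omega)\le u(\omega\mid\emptyset)$. For independent copies $K_1,\dots,K_M$ and an independent Poisson process $\Pi$ of intensity $\nu$,*
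$$\Pr\big[\rho\min_jK_j(\Pi)>u(\Pi)+2\xi\big]\le2\xi+\frac{2D}{r\xi}.$$

For $x\in Q_0$, let $\Pi_x$ be, given $\theta$, an independent Poisson process with intensity $x_sp_\theta(\omega)$ at $\omega\in\Omega_s$ for $s\in\mathcal L$. Write $\Phi_i^{\rm Po}(x)=\mathbb E\,\phi(\psi_i(Y(\mathcal P)+\Pi_x))$. Although $\Phi_i$ need not be submodular, rounding loses little.

**Lemma 4.** *Assume Lemma 2(a), and let $\mathcal U$ be the swap rounding of $x\in Q_0$. Then*
$$\mathbb E\big[(\Phi_i^{\rm Po}(x)-\Phi_i(\mathcal P\cup\mathcal U))_+\big]\le\Lambda\big(\gamma W+\sqrt{2\gamma W}\big).$$

**Lemma 5.** *For any scales $\hat t_i$ and any $\mathcal O\in\mathcal I$, one run of stage b) outputs, with probability $n^{-O(1)}$, a set $\mathcal S$ with $\Phi_i(\mathcal S)\ge\tilde\Phi_i(\mathcal O)-6\eta$ for all $i$.*

The last two lemmas treat independent items when $\mathrm{OPT}$ is much smaller than $\tau^\star$. In that case the CVaR is essentially determined by one probability, which we preserve exactly, and one expectation.

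**Lemma 6.** *Let the items be independent, let $b\in\mathbb R_+^{\mathcal X}$, and fix $\varepsilon_0\in(0,1)$. There is a polynomial-time routine that, for each $\mathcal O\in\mathcal I$, outputs with probability $N^{-O(1)}$ a set $\mathcal S\in\mathcal I$ with $b(\mathcal S)\ge b(\mathcal O)$ and $\mathbb EZ_{\mathcal S}\ge(\rho_c-\varepsilon_0)\mathbb EZ_{\mathcal O}$.*

**Lemma 7.** *Let the items be independent, let $\varepsilon_0\in(0,1/10)$, and put $\kappa=(\alpha\varepsilon_0^3/40)^2$. Suppose that $\tau=\mathrm{VaR}_\alpha(\mathcal O)$, that $\mathrm{CVaR}_\alpha(\mathcal O)<\kappa\tau$, and that $\tau/2\le t\le(1-\varepsilon_0)\tau$. Write $\mu_{\mathcal S}=\mathbb EZ^t_{\mathcal S}$. Then:*

*(a) $V_t(\mathcal O)>0$ and $\mu_{\mathcal O}\le\varepsilon_0^3\tau/4$;*

*(b) every $\mathcal S$ with $V_t(\mathcal S)>0$ satisfies*
$$\Pr[Z^t_{\mathcal S}\ge\tau]\le\Big(\frac{2\mu_{\mathcal S}}{\varepsilon_0\tau}\Big)^2,\qquad\mathbb E\min(Z^t_{\mathcal S},\tau)\ge\frac{\mu_{\mathcal S}}{1+2\mu_{\mathcal S}/(\varepsilon_0\tau)}.$$

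## 5 Conclusion and Discussion

For independent items and any fixed risk level, maximizing CVaR with a single set has the same approximation threshold, $1-c/e$, as deterministic submodular maximization. Correlation of bounded influence costs an arbitrarily small additive term, and one shared coin already makes such a term necessary.

The exponent of our running time is a very large function of $1/\alpha$, $1/\varepsilon$, $m$ and $\lambda$. SCA is therefore not a practical replacement for the algorithm of [1], and we report no simulations. Whether the exponent can be made independent of $\alpha$ remains open.

## 6 Appendix

### 6.1 Matroids, Rounding and Continuous Greedy

We use three known results.

**Exchange [16].** For bases $\mathcal B,\mathcal O$ of a matroid, there is a bijection $\sigma:\mathcal B\to\mathcal O$ fixing $\mathcal B\cap\mathcal O$ such that $\mathcal O-\sigma(s)+s$ is a base for every $s\in\mathcal B$.

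**Swap rounding [17, Section 4 and Theorem 1.4 of the arXiv version].** A point $x$ of a matroid polytope can be rounded in polynomial time to an independent set $\mathcal U$ along a martingale. Each step changes at most two coordinates, and it preserves their sum if it changes two. If $F$ is normalized, monotone and submodular with marginals at most $a$, then
$$\Pr[F(\mathcal U)\le(1-\delta)F(x)]\le e^{-\delta^2F(x)/(8a)}.$$

**Continuous greedy [18; 12, Section 4].** Let $F$ be normalized, monotone and submodular with singleton values at most $v$. Let $Q\subseteq[0,1]^{\mathcal X}$ be a polytope that admits efficient linear optimization. For fixed $\delta>0$, one can find in polynomial time, with high probability, a point $x\in Q$ such that $F(x)\ge\rho F(\mathcal R)-\delta v$ whenever $\mathbf 1_{\mathcal R}\in Q$. Estimates of $F$ within $v/\mathrm{poly}(n)$ suffice.

### 6.2 Proofs

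**Proof of Lemma 1.** All the claims follow from the definition of VaR and the identity $H(\mathcal S,t)=\int_0^t\big(1-\alpha^{-1}\Pr[Z_{\mathcal S}<z]\big)\,dz$. ∎

**Proof of Lemma 2.** By monotonicity, we may assume that $\mathcal O$ is a base. Let $k$ be the rank, $\delta=\eta/(32q\Lambda)$ and $W=20\lambda qm/\delta$. If $k<1/\delta$, guess $\mathcal P=\mathcal O$ and take $\mathcal L=\emptyset$.

Otherwise let $F(\mathcal S)=\sum_{i,j}\mathbb E_{\pi_j}\psi_i(Y(\mathcal S))$, where $\mathbb E_{\pi_j}$ refers to independent items with probabilities $\pi_j$. Let $\hat F$ be its empirical version on a fixed sample of polynomial size. It is monotone submodular and at most $2qm$. By Hoeffding's inequality and a union bound, with probability at least $1/2$ we have $|\hat F-F|\le1/(2n)$ on all sets. Condition on this event.

We run the residual random greedy algorithm [19] in two phases $a=1,2$, of $\lceil\delta k\rceil$ steps each, starting from $\mathcal P_1=\mathcal P_2=\emptyset$. A step of phase $a$ finds a maximum-weight base $\mathcal B$ of the matroid contracted by $\mathcal P_1\cup\mathcal P_2$, for the weights $\hat F(s\mid\mathcal P_a)$. It adds a uniformly random element of $\mathcal B$ to $\mathcal P_a$. At the end, put
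$$w_s=\lambda\big(\hat F(s\mid\mathcal P_1)+\hat F(s\mid\mathcal P_2)+1/n\big).$$

For the analysis, maintain a subset of $\mathcal O$ that is a base of the contracted matroid. When $s$ is chosen, delete its image under the exchange bijection. The deleted element is uniform given the past. Hence the final subset $\mathcal O'$ is a uniformly random subset of $\mathcal O$ of a fixed size, which is at least $(1-4\delta)k$.

The function $\sum_i\mathbb E\,\tilde\psi_i(Y(\cdot))$ is monotone submodular and at most $2q$. Its expected loss from $\mathcal O$ to $\mathcal O'$ is therefore at most $8q\delta$. By Markov's inequality, with probability at least $3/4$ the loss is at most $\eta/\Lambda$. In that case $\tilde\Phi_i(\mathcal O')\ge\tilde\Phi_i(\mathcal O)-\eta$ for all $i$.

In every step of phase $a$, the weight of $\mathcal B$ is at least that of the current subset of $\mathcal O$. By submodularity, this is at least the final value of $\sum_{s\in\mathcal O'}\hat F(s\mid\mathcal P_a)$. Summing the expected gains gives
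$$2qm\ge\delta\,\mathbb E\sum_{s\in\mathcal O'}\hat F(s\mid\mathcal P_a).$$
Thus $\mathbb E\,w(\mathcal O')\le W/4$, and $w(\mathcal O')\le W$ with probability at least $3/4$.

Suppose both events occur. The set $\mathcal G=\{s\in\mathcal O':w_s>\gamma\}$ has at most $W/\gamma$ elements, so we can guess it. Put $\mathcal P=\mathcal P_1\cup\mathcal P_2\cup\mathcal G$ and $\mathcal L=\{s\notin\mathcal P:w_s\le\gamma\}$. Then $\mathcal R=\mathcal O'\setminus\mathcal G$ proves (b).

For (a), define $d^{(a)}$ like $d_{i,s}$, with $\mathcal P_a$ in place of $\mathcal P$. Then $d_{i,s}^2\le d^{(1)}d^{(2)}$. The two factors are independent given $\theta$, because $\mathcal P_1$ and $\mathcal P_2$ are disjoint.

Fix $\theta$ and its index $j$. Retaining each $\omega\in Y(\mathcal P_a)$ with probability $\pi_j(\omega)/p_\theta(\omega)$ produces a subset distributed according to $\pi_j$. Submodularity and $p_\theta\le\lambda\pi_j$ now give $\mathbb E[d^{(a)}\mid\theta]\le\lambda F(s\mid\mathcal P_a)\le w_s$. This proves (a). ∎

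**Proof of Lemma 3.** Let $\mathbf h=(h_1,\dots,h_r)$ consist of independent Poisson processes of intensity $\nu/r$. Write $h_I=\sum_{i\in I}h_i$, and let $u$ ignore multiplicities. Draw $p\in[0,1]$ with density $e^p/(e-1)$, and let $I$ contain each index independently with probability $p$. This is the weighting of Filmus and Ward [20]. Define
$$K_{\mathbf h}(\mathcal A)=\mathbb E_I\Big[u(h_I)+\sum_{\omega\in\mathcal A}u(\omega\mid h_I)\Big].$$
Monotonicity and submodularity give $K_{\mathbf h}\ge u$ and the bounds on the slopes.

*Step 1: an inequality for one tuple.* Put
$$b_0(\mathbf h)=\mathbb E_Iu(h_I),\qquad b_i(\mathbf h)=\mathbb E_I\sum_{\omega\in h_i}u(\omega\mid h_{I\setminus i})\quad(1\le i\le r),$$
$$\Xi(\mathbf h)=\sum_{i=1}^r\big(b_i(\mathbf h)-\mathbb E_Iu(h_i\mid h_{I\setminus i})\big)\ge0.$$
For fixed $\mathbf h$, let $U(p)=\mathbb E[u(h_I)\mid p]$. Then $U'(p)=\sum_i\mathbb E[u(h_i\mid h_{I\setminus i})\mid p]$, and $\int_0^1e^p(U+U')\,dp\le eU(1)$. Hence
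$$\sum_{i=0}^rb_i(\mathbf h)\le u(h_{[r]})/\rho+\Xi(\mathbf h).\tag{4}$$

Let $D_j=\sum_\omega\nu(\omega)\,\mathbb E\,u(\omega\mid h_{[j]})$, so that $D=D_0\ge D_1\ge\dots\ge0$. Fix a set $J\not\ni i$ of size $j$. Then $\mathbb E\sum_{\omega\in h_i}u(\omega\mid h_J)=D_j/r$. Submodularity gives
$$u(h_i\mid h_J)\ge\sum_{\omega\in h_i}u(\omega\mid h_J+h_i-\omega).$$
The right side has mean $D_{j+1}/r$, by the identity $\mathbb E[X\,G(X-1)]=\mathbb EX\cdot\mathbb E\,G(X)$ for a Poisson variable $X$.

The density of $p$ is at most $2$, so
$$\Pr[|I\setminus i|=j]\le2\int_0^1\binom{r-1}jp^j(1-p)^{r-1-j}dp=\frac2r.$$
Telescoping yields $\mathbb E\,\Xi\le2D/r$. Call $\mathbf h$ *regular* if $\Xi(\mathbf h)\le\xi$. This fails with probability at most $2D/(r\xi)$.

*Step 2: transfer to an independent tuple.* Color each regular tuple by the vector $(\lfloor(r+1)b_i/\xi\rfloor)_{i=0}^r$. By (4), all $b_i$ lie in $[0,3]$, so the number of colors is at most some $\chi=\chi(r,\xi)$.

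A *hybrid* of $\mathbf h$ and $\mathbf h'$ takes each coordinate from one of the two tuples. Say that $\mathbf h$ *covers* $\mathbf h'$ if all $2^r$ hybrids are regular and have the same color. In that case, let $\mathbf h^{(i)}$ be $\mathbf h$ with $h_i$ replaced by $h'_i$. Submodularity, the coloring and (4) give
$$K_{\mathbf h}(h'_{[r]})\le b_0(\mathbf h)+\sum_{i=1}^rb_i(\mathbf h^{(i)})\le\sum_{i=0}^rb_i(\mathbf h')+\xi\le u(h'_{[r]})/\rho+2\xi.\tag{5}$$

*Step 3: most tuples are covered.* Let $\mathbf h,\mathbf h'$ be independent. For any set $\mathcal E$ of tuples, applying Cauchy–Schwarz once per coordinate gives the standard box inequality (see [21]):
$$\Pr[\text{all hybrids lie in }\mathcal E]\ge\Pr[\mathcal E]^{2^r}.$$
Put $\beta=(\xi/\chi)^{2^r}$. Call a regular tuple $\mathbf h'$ *isolated* if a random $\mathbf h$ covers it with probability less than $\beta$.

Let $\mathcal E$ be the set of isolated tuples of one color. If all hybrids lie in $\mathcal E$, then $\mathbf h'$ is isolated and $\mathbf h$ covers it. So the left side is at most $\beta$, and $\Pr[\mathcal E]\le\xi/\chi$. The isolated tuples therefore have total probability at most $\xi$.

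Take $M=\lceil\beta^{-1}\ln(1/\xi)\rceil$. A regular tuple that is not isolated is covered by one of $M$ independent tuples with probability at least $1-\xi$. Since $h'_{[r]}$ is distributed as $\Pi$, the lemma follows from (5). ∎

**Proof of Lemma 4.** We drop the index $i$. Let $\mathcal A\supseteq Y(\mathcal P)$ be a multiset, and put $z=\psi(\mathcal A)$, $a=\psi(\omega\mid\mathcal A)$ and $a'=\psi(\omega'\mid\mathcal A)$. We have $\psi(\mathcal A+\omega+\omega')\le z+a+a'$. Since $\phi$ is nondecreasing and $\phi'$ is $\Lambda$-Lipschitz,
$$\phi(\psi(\mathcal A+\omega+\omega'))-\phi(z+a)-\phi(z+a')+\phi(z)\le\Lambda aa'\le\Lambda\,\psi(\omega\mid Y(\mathcal P))\,\psi(\omega'\mid Y(\mathcal P)).\tag{6}$$

Given $\theta$, the process $\Pi_x$ consists of the outcomes of a Poisson$(x_s)$ number of independent copies of each item $s$. Let $G(j)$ be the expected value of $\phi\circ\psi$ when $s$ has $j$ copies and the laws of the other counts are fixed. By (6) and Lemma 2(a), the second differences of $G$ are at most $\Lambda w_s^2$. Hence
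$$G(j)\le G(0)+j\,(G(1)-G(0))+\Lambda w_s^2\binom j2.$$
Replacing the Poisson count by a Bernoulli$(x_s)$ count thus loses at most $\Lambda w_s^2x_s^2/2$.

Let $\bar\Phi$ be the multilinear extension of $\Phi(\mathcal P\cup\cdot)$. Since $\sum_sw_s^2x_s\le\gamma W$, replacing all the counts gives
$$\bar\Phi(x)\ge\Phi^{\rm Po}(x)-\Lambda\gamma W/2.$$

Lemma 2(a) and (6) also give $0\le\partial_s\bar\Phi\le\Lambda w_s$ and $\partial_s\partial_{s'}\bar\Phi\le\Lambda w_sw_{s'}$. A rounding step with increment $\delta$ therefore changes $\bar\Phi$ by at least
$$\langle\nabla\bar\Phi,\delta\rangle-\frac\Lambda2\sum_sw_s^2\delta_s^2.$$
By the martingale property, the sum of $\mathbb E\,\delta_s^2$ over all steps is $x_s(1-x_s)$. So the quadratic terms have total expectation at most $\Lambda\gamma W/2$.

The linear terms are martingale differences, each with square at most $2\Lambda^2\sum_sw_s^2\delta_s^2$. Their sum has second moment at most $2\Lambda^2\gamma W$. Adding the three losses proves the lemma. ∎

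**Proof of Lemma 5.** Condition on the success of Lemma 2, with $\gamma$ to be chosen last. Put $\xi=\eta/(8\Lambda)$, $r=\lceil4W/(\xi\eta)\rceil$ and $M=M(r,\xi)$.

*Step 1: a surrogate utility.* Fix $x\in Q_0$ and $i$. Draw $\theta$ and $Y(\mathcal P)$. Then draw $K_1,\dots,K_M$ from Lemma 3 for the function $u_i(Y(\mathcal P)\cup\cdot)$ and the intensity of $\Pi_x$. We call these data the *probe*. Also let
$$K_0(\mathcal A)=l_i(Y(\mathcal P))+\sum_{\omega\in\mathcal A}l_i(\omega\mid Y(\mathcal P)),$$
so that $\min(1,K_0(\mathcal A))=l_i(Y(\mathcal P)+\mathcal A)$. The slopes $v_j(\omega)$ of each $K_j$ lie in $[0,\psi_i(\omega\mid Y(\mathcal P))]$. Define
$$\Psi=\rho\min(1,K_1,\dots,K_M)+\min(1,K_0).$$

We always have $\Psi(Y(\mathcal R))\ge\tilde\psi_i(Y(\mathcal P\cup\mathcal R))$. The quantity $D$ of Lemma 3 is at most $\sum_sx_sd_{i,s}$, whose mean is at most $W$. Since $2\Lambda\xi+2\xi+2W/(r\xi)\le\eta$, we obtain
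$$\mathbb E\,\phi(\Psi(Y(\mathcal R)))\ge\tilde\Phi_i(\mathcal P\cup\mathcal R),\qquad\Phi_i^{\rm Po}(x)\ge\mathbb E\,\phi(\Psi(\Pi_x))-\eta.\tag{7}$$

*Step 2: the tests.* As a function of $(e^{-K_0},\dots,e^{-K_M})\in[0,1]^{M+1}$, the quantity $\phi(\Psi)$ is $[0,1]$-valued and $2e\Lambda$-Lipschitz in the maximum norm. Its Bernstein polynomial of some degree $k_0=k_0(M,\Lambda,\eta)$ in each variable approximates it uniformly within $\eta$. Put $k_1=k_0(M+1)$. The absolute values of the monomial coefficients of this polynomial sum to at most $C_0=3^{k_1}$.

For $\mathbf j\in\{0,\dots,k_0\}^{M+1}$ and a constant $C$, define
$$v=\sum_{h=0}^Mj_hv_h,\qquad a_s=\sum_{\omega\in\Omega_s}p_\theta(\omega)\big(1-e^{-v(\omega)}\big),\qquad\bar a_s=\min(a_s,Cw_s).$$
A *test at $x$* is the vector $\bar a$ obtained from a uniformly random pair $(i,\mathbf j)$ and a fresh probe. There are $C_1=q(k_0+1)^{M+1}$ such pairs. Drawing a test does not require knowledge of $\mathcal R$.

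Call $x$ *calibrated* if a test at $x$ satisfies $\mathbb E|\langle\bar a,x-\mathbf 1_{\mathcal R}\rangle|\le\sigma$. We choose
$$\sigma=\frac\eta{3C_0C_1},\qquad C=\frac{6C_0k_1^2W}\eta.$$
We then take $\gamma$ so small that $C_0k_1^2\gamma W\le\eta/3$ and the bound of Lemma 4 is at most $\eta/(2q)$.

*Step 3: calibrated points suffice.* Given the probe, the mean of $\exp(-\sum_{\omega\in\mathcal A}v(\omega))$ is $e^{-\langle a,x\rangle}$ for $\mathcal A=\Pi_x$, and $\prod_{s\in\mathcal R}(1-a_s)$ for $\mathcal A=Y(\mathcal R)$. These two means differ by at most
$$|\langle\bar a,x-\mathbf 1_{\mathcal R}\rangle|+\langle a-\bar a,x+\mathbf 1_{\mathcal R}\rangle+\sum_{s\in\mathcal R}a_s^2.$$
We have $a_s\le k_1d_{i,s}$ and $a_s-\bar a_s\le a_s^2/(Cw_s)$. For calibrated $x$ and each fixed $(i,\mathbf j)$, the expectation of this bound is therefore at most
$$C_1\sigma+2k_1^2W/C+k_1^2\gamma W\le\eta/C_0.$$
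The constant terms of the $K_j$ multiply each monomial by a factor at most $1$. Summing over the monomials and adding the two approximation errors gives
$$\big|\mathbb E\,\phi(\Psi(\Pi_x))-\mathbb E\,\phi(\Psi(Y(\mathcal R)))\big|\le3\eta.$$
With (7) and Lemma 2(b), this yields $\Phi_i^{\rm Po}(x)\ge\tilde\Phi_i(\mathcal O)-5\eta$. By Lemma 4 and Markov's inequality, with probability at least $1/2$ the rounding loses at most $\eta$ more for all $i$ simultaneously.

*Step 4: finding a calibrated point.* Put $z_s(x)=w_sx_s/W$ and $E(x)=\sum_sz_s\ln z_s$. On $Q_0$ we have $\sum_sz_s\le1$. Hence $E$ takes values in $[-1-\ln n,0]$. It is also $1$-strongly convex in $z$ for the $\ell_1$ norm, because $\sum_s\delta_s^2/z_s\ge\|\delta\|_1^2$.

Let $\vartheta=\sigma/(8CW)$. In round $j=0,1,\dots$, find a point $x^j\in Q_j$ that minimizes $E$ to within $\vartheta^2/2$. Draw a test $\bar a$ at $x^j$ and a uniformly random sign, and put
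$$Q_{j+1}=\{x\in Q_j:\ \pm\langle\bar a,x-x^j\rangle\ge\sigma/4\}.$$

Every $x\in Q_{j+1}$ has $\|z(x)-z(x^j)\|_1\ge2\vartheta$. By strong convexity, $x^j$ is within $\vartheta$ of the exact minimizer over $Q_j$ in the same distance. So $x$ is at distance at least $\vartheta$ from that minimizer, and the minimum of $E$ rises by at least $\vartheta^2/2$ in each round. Consequently the polytope is empty after at most $J=\lceil2(1+\ln n)/\vartheta^2\rceil+1$ cuts.

Suppose that $\mathbf 1_{\mathcal R}\in Q_j$ and that $x^j$ is not calibrated. The variable $|\langle\bar a,\mathbf 1_{\mathcal R}-x^j\rangle|$ is at most $CW$ and has mean above $\sigma$. It is therefore at least $\sigma/2$ with probability at least $\sigma/(2CW)$. If the sign is also correct, then $\mathbf 1_{\mathcal R}\in Q_{j+1}$.

Thus, with probability at least $\vartheta^J$, the point $\mathbf 1_{\mathcal R}$ survives every cut made before a calibrated iterate appears. It cannot survive $J$ cuts, so on this event some $x^j$ with $j<J$ is calibrated. A stopping round drawn uniformly from $\{0,\dots,J-1\}$ selects it with probability $1/J$. Finally, $\vartheta^J/J=n^{-O(1)}$.

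Each round takes polynomial time. After a piecewise linear interpolation of $z\ln z$, it is a linear program with a separation oracle. The gap between $\sigma/2$ and $\sigma/4$ allows the cuts to be rounded to $O(\log N)$ bits. ∎

**Proof of Lemma 6.** Put $\delta=\varepsilon_0/8$, and choose $\gamma>0$ with $e^{-\delta^3/(16\gamma)}\le\delta^2/4$. Write $F(\mathcal S)=\mathbb EZ_{\mathcal S}=F_0(\mathcal S)+\bar\ell(\mathcal S)$, where $F_0=\mathbb E\,g_0(Y(\cdot))$ and $\bar\ell=\mathbb E\,\ell(Y(\cdot))$ is modular. Section 4.1 shows how to estimate $F$.

With probability $1/2$, return a base of maximum $b$-weight. This settles the case $F(\mathcal O)=0$. Otherwise guess $v\in[F(\mathcal O),2F(\mathcal O)]$, using that $F(\mathcal O)$ is within a factor $n$ of a singleton value. Also guess a set $\mathcal G\subseteq\mathcal O$ of size at most $1/\gamma$ such that $F(s\mid\mathcal G)\le\gamma v$ for all $s\in\mathcal R=\mathcal O\setminus\mathcal G$. Such a set is obtained by repeatedly adding an item that violates the inequality.

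Contract $\mathcal G$. Delete the items with $F(s)>v$, and those whose marginal over $\mathcal G$, estimated within $\gamma v/2$, exceeds $3\gamma v/2$. All of $\mathcal R$ remains, and all remaining marginals are at most $2\gamma v$.

Let $\mathcal B$ be a base of maximum $b$-weight in this reduced matroid. Define the *deficit* $D(x)=b(\mathcal B)-\langle b,x\rangle$, which is nonnegative on the matroid polytope. The $j$th largest weight in $\mathcal B$ is at least the $j$th largest in $\mathcal R$. So $D(\mathcal R)$ is a sum of at most $n$ nonnegative differences of numbers from $\{0\}\cup\{b_s\}$. It is thus zero or within a factor $n$ of one such difference.

We can therefore guess $\hat D\in[D(\mathcal R),(1+\delta)D(\mathcal R)]$. We also guess $\hat\ell\in[\bar\ell(\mathcal R)-\delta v,\bar\ell(\mathcal R)]$. Run continuous greedy for $F_0(\cdot\mid\mathcal G)$ over the matroid polytope with the constraints $D(x)\le\hat D$ and $\bar\ell(x)\ge\hat\ell$. Since $\mathbf 1_{\mathcal R}$ is feasible and $\bar\ell\ge(1-c)F$, the result satisfies
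$$F(\mathcal G)+F(x\mid\mathcal G)\ge\rho F_0(\mathcal O)+\bar\ell(\mathcal O)-2\delta v\ge\rho_cF(\mathcal O)-2\delta v.$$

Swap-round $x'=(1-\delta)x+\delta\mathbf 1_{\mathcal B}$ to a set $\mathcal U$, and return $\mathcal S=\mathcal G\cup\mathcal U$. We have $\mathbb E\,D(\mathcal U)\le(1-\delta^2)D(\mathcal R)$. By Markov's inequality, $D(\mathcal U)\le D(\mathcal R)$ with probability at least $\delta^2$, and then $b(\mathcal S)\ge b(\mathcal O)$.

Monotonicity and concavity along nonnegative directions give $F(x'\mid\mathcal G)\ge(1-\delta)F(x\mid\mathcal G)$. Moreover,
$$F(\mathcal U\mid\mathcal G)\ge(1-\delta)F(x'\mid\mathcal G)-\delta v$$
except with probability $\delta^2/4$. This is trivial if $F(x'\mid\mathcal G)\le\delta v$, and otherwise it follows from the tail bound for swap rounding. With constant probability both events occur, and then $F(\mathcal S)\ge(\rho_c-8\delta)F(\mathcal O)$.

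The argument tolerates a relative error of $\delta^2/8$ in the differences of the weights. So polynomially many bits of the logarithms in stage c) suffice. ∎

**Proof of Lemma 7.** (a) Put $z=\sqrt\kappa\,\tau$. We have $\kappa\tau>H(\mathcal O,z)\ge z-z\Pr[Z_{\mathcal O}\le z]/\alpha$. Together with Lemma 1, this gives
$$\Pr[Z_{\mathcal O}\le z]\ge\alpha(1-\sqrt\kappa)\ge\alpha/2,\qquad\Pr[z<Z_{\mathcal O}<\tau]\le\alpha\sqrt\kappa.$$
In particular, $V_t(\mathcal O)>0$.

Call $\omega$ *small* if $g(\omega)\le z$, and *medium* if $z<g(\omega)<t$. For $s\in\mathcal O$, let $a_s>0$ be the probability that $s$ produces a small outcome or nothing. Let $r_s$ be the probability that it produces a medium outcome.

Consider the event that $s$ produces a medium outcome and $Z_{\mathcal O\setminus s}\le z$. These events are disjoint for different $s$, and each implies $z<Z_{\mathcal O}<z+t\le\tau$. The event for $s$ has probability at least $r_s\Pr[Z_{\mathcal O}\le z]/a_s$, because $\Pr[Z_{\mathcal O}\le z]\le a_s\Pr[Z_{\mathcal O\setminus s}\le z]$. Hence $\sum_sr_s/a_s\le2\sqrt\kappa$.

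Let $Z'$ be the utility of $\mathcal O$ conditioned on all outcomes being small. Let $Z'_{-s}$ be its value without item $s$. By submodularity, the differences $Z'-Z'_{-s}$ lie in $[0,z]$ and sum to at most $Z'$. The Efron–Stein inequality gives
$$\mathrm{Var}\,Z'\le\mathbb E\sum_s(Z'-Z'_{-s})^2\le z\,\mathbb EZ'.$$
If $\mathbb EZ'\ge2z$, Chebyshev's inequality yields $\alpha/2\le\Pr[Z'\le z]\le4z/\mathbb EZ'$. So $\mathbb EZ'\le8z/\alpha$ in all cases.

Now condition only on the absence of large outcomes. A small outcome $\omega\in\Omega_s$ then has probability $p(\omega)/(a_s+r_s)\le p(\omega)/a_s$. By monotonicity, the small outcomes have expected utility at most $\mathbb EZ'$. Subadditivity gives
$$\mu_{\mathcal O}\le8z/\alpha+\tau\sum_sr_s/a_s\le10\sqrt\kappa\,\tau/\alpha=\varepsilon_0^3\tau/4.$$

(b) Reveal the conditioned items of $\mathcal S$ one at a time, and stop when the utility first exceeds $\varepsilon_0\tau/2$. With $\bar\mu=\mathbb E\min(Z^t_{\mathcal S},\tau)\le\mu_{\mathcal S}$, the probability of stopping is at most $2\bar\mu/(\varepsilon_0\tau)$. At the stop, the utility is at most $\varepsilon_0\tau/2+t\le\tau-\varepsilon_0\tau/2$.

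Let $Z''$ be the utility of the unrevealed items alone. Its conditional mean is at most $\mu_{\mathcal S}$. By subadditivity, $Z^t_{\mathcal S}\ge\tau$ requires both a stop and $Z''\ge\varepsilon_0\tau/2$. Markov's inequality gives the first bound.

Also, $(Z^t_{\mathcal S}-\tau)_+$ is at most $Z''$ after a stop, and it is zero otherwise. Thus $\mu_{\mathcal S}-\bar\mu\le2\bar\mu\mu_{\mathcal S}/(\varepsilon_0\tau)$, which is the second bound. ∎

**Proof of Theorem 2.** Let $t_i=\mathrm{VaR}_{i/q}(\mathcal O)$ for $1\le i\le q$. With probability $N^{-O(1)}$, the guesses satisfy $\hat t_i\in[(1-\zeta)t_i,t_i]$ whenever $t_i>0$. Take $\eta=\zeta/6$, and let $\phi$ rise smoothly from $0$ at $\rho_c-\zeta$ to $1$ at $\rho_c$.

If $g(\mathcal A)\ge\hat t_i$, then $\psi_i(\mathcal A)\ge1$ and $l_i(\mathcal A)\ge1-c$. Hence
$$\tilde\psi_i(\mathcal A)=\rho\,\psi_i(\mathcal A)+l_i(\mathcal A)/e\ge\rho_c.$$
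On the other hand, $\psi_i\le g/\hat t_i$. So, whenever $t_i>0$, the set of Lemma 5 satisfies
$$\Pr[Z_{\mathcal S}\ge(\rho_c-2\zeta)t_i]\ge\Phi_i(\mathcal S)\ge\Pr[Z_{\mathcal O}\ge t_i]-\zeta\ge1-i/q-\zeta.$$

The claim is trivial for $t=0$ and for $t>t_q$. For any other $t$, take the least $i$ with $t_i\ge t$. Then $\Pr[Z_{\mathcal O}\ge t]\le1-(i-1)/q$, and the claim follows because $1/q\le\zeta$. Polynomially many repetitions give the stated probability. ∎

**Proof of Theorem 1.** Put $\varepsilon_0=\varepsilon/6$, take $\kappa$ from Lemma 7, and set $\zeta=\alpha\varepsilon_0\kappa$. Every stage performs polynomially many polynomial-time runs. With enough repetitions and samples, Theorem 2, Lemma 6 and the oracle all succeed for $\mathcal O=\mathcal S^\star$ with probability at least $1-2^{-n}$.

Since $\hat H\le H$, it suffices to exhibit one listed pair with a large estimate. The pair $(\emptyset,0)$ handles the case $\mathrm{OPT}=0$, so assume that $\tau=\tau^\star\ge\mathrm{OPT}>0$.

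(i) Let $\mathcal S$ be the set of Theorem 2, and let $\rho'=\rho_c-2\zeta\ge1/2$. Then
$$\mathbb E(\rho'\tau-Z_{\mathcal S})_+=\rho'\int_0^\tau\Pr[Z_{\mathcal S}<\rho'z]\,dz\le\rho'\,\mathbb E(\tau-Z_{\mathcal O})_++2\zeta\tau.$$
Thus $H(\mathcal S,\rho'\tau)\ge\rho'\,\mathrm{OPT}-2\zeta\tau/\alpha$. Choose $t\in\mathcal T\cap[(1-\zeta)\rho'\tau,\rho'\tau]$. Lemma 1 and (2) give
$$\hat H(\mathcal S,t)\ge\rho_c\,\mathrm{OPT}-6\zeta\tau/\alpha=\rho_c\,\mathrm{OPT}-\varepsilon\kappa\tau.\tag{8}$$
This proves (i), since $\kappa\le1$.

(ii) If $\mathrm{OPT}\ge\kappa\tau$, then (8) already gives the claim. Otherwise choose $t\in\mathcal T\cap[(1-2\varepsilon_0)\tau,(1-\varepsilon_0)\tau]$, so that Lemma 7 applies. Write $V=V_t(\mathcal O)$ and $\mu=\mu_{\mathcal O}\le\varepsilon_0^3\tau/4$.

We first bound the optimum. Restricting to the event that no outcome is large gives $\mathbb E(\tau-Z_{\mathcal O})_+\ge V(\tau-\mu)$. Hence
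$$\alpha\,\mathrm{OPT}\le(\alpha-V)\tau+V\mu.\tag{9}$$
By Lemmas 1 and 7(b),
$$\alpha\ge\Pr[Z_{\mathcal O}<\tau]\ge V\Big(1-\frac{4\mu^2}{\varepsilon_0^2\tau^2}\Big)\ge V\Big(1-\frac{\varepsilon_0\mu}\tau\Big).$$
Therefore $A=(\alpha-V)\tau+\varepsilon_0V\mu$ is nonnegative.

By Lemma 6, stage c) lists a set $\mathcal S$ with $0<V_t(\mathcal S)\le V$ and $\mu_{\mathcal S}\ge(\rho_c-\varepsilon_0)\mu$. The second bound of Lemma 7(b) increases with $\mu_{\mathcal S}$, so
$$\mathbb E\min(Z^t_{\mathcal S},\tau)\ge\frac{(\rho_c-\varepsilon_0)\mu}{1+\varepsilon_0^2/2}\ge(\rho_c-2\varepsilon_0)\mu.$$
Since $\min(z,t)\ge(t/\tau)\min(z,\tau)$, the estimate in (3) satisfies $t\ge\hat h\ge(t/\tau)(\rho_c-3\varepsilon_0)\mu$. It follows that
$$\alpha\hat H(\mathcal S,t)\ge(\alpha-V)t+V\hat h\ge\frac t\tau\big(A+(\rho_c-4\varepsilon_0)V\mu\big)\ge\frac t\tau(\rho_c-4\varepsilon_0)(A+V\mu).$$
By (9), $A+V\mu\ge\alpha\,\mathrm{OPT}$. Thus
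$$\hat H(\mathcal S,t)\ge(1-2\varepsilon_0)(\rho_c-4\varepsilon_0)\,\mathrm{OPT}\ge(\rho_c-\varepsilon)\,\mathrm{OPT}.\qquad∎$$

**Proof of Proposition 1.** (a) For deterministic items, the CVaR is the utility itself. By [12], polynomially many value queries cannot give a factor $1-c/e+\delta$ for any fixed $\delta>0$, even under a cardinality constraint.

(b) We reduce from Partition with positive integers $a_1,\dots,a_k$. Choose a rational $\beta>0$ of polynomial bit length such that
$$\beta\max_ja_j\le\frac{\lambda-1}{2(\lambda+1)}\cdot\frac{\ln(1/\alpha)}k.$$
Define $b$ by $e^{-kb}\cosh(\beta/2)=\alpha$, so that $b\ge\ln(1/\alpha)/k$.

The items are the pairs $(j,\sigma)$ with $\sigma=\pm1$, and at most one item may be chosen for each $j$. Each item has a single outcome, and $g(\mathcal A)=|\mathcal A|$. Given a fair sign $\theta$, item $(j,\sigma)$ produces nothing with probability $\exp(-b-\theta\sigma\beta a_j)$. By concavity of $1-e^{-x}$, its two success probabilities have ratio at most $(b+\beta a_j)/(b-\beta a_j)<\lambda$.

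A base with signs $\sigma_j$ has
$$\Pr[Z=0]=e^{-kb}\cosh\Big(\beta\sum_j\sigma_ja_j\Big).$$
This is below $\alpha$ if the signed sum is zero, and above $\alpha$ otherwise. By Lemma 1 and monotonicity, $\mathrm{OPT}>0$ exactly when a partition exists. All the strict inequalities have slack $2^{-\mathrm{poly}}$, so the probabilities can be rounded to rationals of polynomial length.

(c) Feige [15] shows that, for every $\delta>0$, it is NP-hard to tell whether some $k$ sets of a given family cover the universe or every $k$ sets cover at most a fraction $1-1/e+\delta$ of it. Let the items be the sets, under the cardinality bound $k$, and let $\theta$ be a uniformly random point. An item produces its single outcome exactly when it contains $\theta$. Take $g(\mathcal A)=\min(|\mathcal A|,1)$ and $\delta<1/e-\alpha$. The first case gives $\mathrm{OPT}=\tau^\star=1$. By Lemma 1, the second gives $\mathrm{OPT}=0$. ∎
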